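\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\st}{\mid}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\He}{\mathit{He}}

\begin{document}

\title{Lindley's Theorem for Finitely Additive Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindley proved that Fisher's fiducial distribution for a real parameter is the posterior of a $\sigma$-finite prior only in a transformed location model. The corresponding question for finitely additive priors, which is the question of avoiding sure loss in betting, is answered here for smooth models with a real statistic. The fiducial is such a posterior if and only if the fiducial equation can be brought arbitrarily close to location form on arbitrarily long parameter intervals. Under monotone likelihood ratio this becomes an explicit condition on the law of the score. In a continuous exponential family the condition is that the skewness tends to a constant, possibly infinite, along intervals of unbounded total variation length. The gamma shape passes this test. A log-concave exponential family is given that fails it at every sample size. For log-concave exponential families the largest sure loss at sample size $n$ is determined up to $o(1/n)$.
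\end{abstract}

\tableofcontents

\section{Introduction}

A fiducial distribution is called coherent if a bookmaker who uses it to price bounded bets cannot be made to lose a fixed positive amount, in expectation, at every parameter value. By a theorem of \citet{HS78} this happens exactly when the fiducial is the posterior of a finitely additive prior. Coherence is thus a minimal requirement if the distributions of \citet{Fisher30} are to be used as probabilities. The problem considered here is to find the models that meet it.

The classical results concern $\sigma$-finite priors. \citet{Lindley58} showed that a one-dimensional fiducial has such a prior precisely in transformed location models, and \citet{Fraser61} obtained the right Haar prior in group models. \citet{TL15} derived both existence results from one condition, the invariance of the prior under the fiducial equation. They stress that the fiducial for the correlation coefficient has no prior in its own model although it is a marginal posterior in a group model. They also conjecture that the fiducial for a gamma shape has no prior.

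These results do not decide coherence. The posterior of an improper prior can be incoherent \citep{Stone76}. In the other direction, amenable group models are coherent \citep{HS78} and finitely additive posteriors are free of the marginalization paradox \citep{Sudderth80}. The correlation coefficient therefore already shows that Lindley's condition is not necessary. The known general criterion is approximability by proper priors \citep{HS89}, but this does not tell which models have the property. On the negative side, \citet{Robinson75} constructed special families where exact confidence intervals have very poor conditional behaviour.

The main results are Theorems~\ref{ThGeneral} and~\ref{ThMonotone}, which give the finitely additive form of Lindley's theorem for a real statistic and a real parameter. Location structure is still the only source of coherence, but it is needed only in a limit. Theorem~\ref{ThExp} turns this into a test for exponential families, and Theorem~\ref{ThPrice} gives the asymptotic size of the loss in the log-concave case.

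\section{Coherent fiducials}
\label{sMain}

The sample space $\Omega_T$ and the parameter space $\Omega_\Theta$ are open real intervals throughout.

\begin{Def}[Fisher model]
A Fisher model is a family of distribution functions $F(t\st\theta)$, continuously differentiable in $(t,\theta)$, such that $f(t\st\theta)=\partial_tF$ is a positive probability density in $t$ and $q(\theta\st t)=-\partial_\theta F$ is a positive probability density in $\theta$. The fiducial density is $q$. The fiducial equation is $t=\tau(u,\theta)$, where $F(\tau(u,\theta)\st\theta)=u$ and $u$ is uniform on $(0,1)$.
\end{Def}

Each $\tau(u,\cdot)$ is an increasing diffeomorphism of $\Omega_\Theta$ onto $\Omega_T$ with derivative $q/f$. A bet is a bounded Borel function $\psi(t,\theta)$, and its fiducial price is $\bar\psi(t)=\int\psi(t,\theta)q(\theta\st t)\,d\theta$.

\begin{Def}[Coherence]
The sure loss of a Fisher model is
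\begin{equation}
\delta=\sup_{0\le\psi\le1}\Bigl\{\inf_\theta\E^\theta\psi(T,\theta)-\sup_t\bar\psi(t)\Bigr\}.
\end{equation}
The fiducial is coherent if $\delta=0$. It is quantile coherent if there are no levels $\alpha_1,\dots,\alpha_J\in(0,1)$ and bounded Borel stakes $b_1,\dots,b_J$ such that
\begin{equation}
\label{eqQbet}
\inf_\theta\E^\theta\sum_{j=1}^J b_j(T)\bigl(1\{F(T\st\theta)\le\alpha_j\}-\alpha_j\bigr)>0 .
\end{equation}
\end{Def}

The case $\delta>0$ is the strong inconsistency of \citet{Stone76}. The case $\delta=0$ occurs if and only if there is a finitely additive probability $\Pi$ on $\Omega_\Theta$ that has the fiducial as posterior, in the sense that
$\int\E^\theta\psi(T,\theta)\,\Pi(d\theta)=\int\E^\theta\bar\psi(T)\,\Pi(d\theta)$
for all bets \citep{HS78,EF04}. The bets in (\ref{eqQbet}) have price zero and concern only the exact one-sided confidence statements. Coherence hence implies quantile coherence. Both notions, and the number $\delta$, are unchanged by increasing $C^1$ diffeomorphisms of $t$ and of $\theta$. These will be called changes of variables.

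\begin{Def}[Approximate location model]
Let $0<\eps<1/2$. A Fisher model is an $\eps$-location model if there are changes of variables $x=G(t)$ and $y=H(\theta)$, with $[-1/\eps,1/\eps]$ in the range of $H$, such that the fiducial equation becomes $x=y+c(u)+r(u,y)$ with
\begin{equation}
c(1-\eps)-c(\eps)=1,\qquad r(u,0)=0,\qquad
\int_0^1\!\int_{-1/\eps}^{1/\eps}|\partial_yr|\,dy\,du\le\eps .
\end{equation}
\end{Def}

The first condition makes the spread of the noise the unit of length. In this unit the remainder has small total variation over a long interval. Nothing is required outside that interval.

\begin{theo}
\label{ThGeneral}
The fiducial of a Fisher model is the posterior of a finitely additive prior if and only if the model is an $\eps$-location model for every $\eps\in(0,1/2)$. More precisely, an $\eps$-location model has $\delta\le4\eps$, and a Fisher model with $\delta<\eps^2/40$ is an $\eps$-location model.
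\end{theo}

The changes of variables in Theorem~\ref{ThGeneral} are unknown and depend on $\eps$. Under monotone likelihood ratio they can be replaced by one explicit choice.

\begin{Def}[Monotone model and profile]
A Fisher model is monotone if $\partial_\theta f$ is continuous and the score $\partial_\theta\log f$ is nondecreasing in $t$. Its standard parameter $s$ and its profile $h_s$ are given by
\begin{equation}
ds=q(\theta\st\tau(\tfrac12,\theta))\,d\theta,\qquad
h_s(u)=\frac{q(\theta\st\tau(u,\theta))}{q(\theta\st\tau(\frac12,\theta))} .
\end{equation}
The standard statistic $x$ is the fiducial median of $s$.
\end{Def}

The symbols $F,f,q,\tau$ will also be used in the standard variables. The function $-h_s'$ is the quantile function of the score $\partial_s\log f$, and
\begin{equation}
\label{eqFlow}
F(x\st x)=\tfrac12,\qquad \partial_sF=-h_s(F),\qquad
f(x\st s)=\exp\Bigl(-\int_x^sh_r'(F(x\st r))\,dr\Bigr).
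\end{equation}
The last formula uses $f(x\st x)=q(x\st x)=1$. Every $h_s$ belongs to the set $\cH$ of positive concave functions on $(0,1)$ with $h(1/2)=1$. Such functions satisfy
\begin{equation}
\label{eqBounds}
2\min(u,1-u)\le h(u)\le2\max(u,1-u),\qquad |h'(u)|\le 2/\min(u,1-u).
\end{equation}
The set $\cH$ is thus convex, and compact for locally uniform convergence. The range of $s$ is all of $\R$: the function $F(x\st\cdot)$ must move from $1/2$ to both $0$ and $1$ with speed at most $2$, so the range extends at least $1/4$ on each side of any of its points.

A monotone model is a transformed location model exactly when the differential equation in (\ref{eqFlow}) is autonomous. Lindley's condition is hence that the profile does not depend on $s$.

\begin{theo}
\label{ThMonotone}
Consider a monotone model in standard variables.
\begin{enumerate}
\item[(i)] The fiducial is coherent if and only if there are real numbers $a_k$ and $h\in\cH$ such that
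\begin{equation}
\label{eqStrong}
\int_{-L}^L|h_{a_k+s}(u)-h(u)|\,ds\to0\quad\text{for all $L>0$ and $u\in(0,1)$.}
\end{equation}
\item[(ii)] The fiducial is quantile coherent if and only if there are real numbers $a_k$ and $h\in\cH$ such that
\begin{equation}
\label{eqWeak}
\int_0^L\bigl(h_{a_k+s}(u)-h(u)\bigr)\,ds\to0\quad\text{for all $L\in\R$ and $u\in(0,1)$.}
\end{equation}
An equivalent condition is that some sequence of translates $F(a_k+x\st a_k+s)$ converges pointwise to a location model $S(x-s)$.
\end{enumerate}
\end{theo}

An \emph{exponential model} will mean a Fisher model with $f(t\st\theta)=g(t)e^{\theta t-\kappa(\theta)}$. It is monotone. Its mean, standard deviation and skewness are $\mu=\kappa'$, $\sigma=\sqrt{\kappa''}$ and $\gamma=\kappa'''/\sigma^3$. Since
\begin{equation}
\label{eqSigma}
(1/\sigma)'=-\gamma/2,
\end{equation}
the skewness is constant only for the normal and gamma families, up to affine maps. These are the exponential families that satisfy Lindley's condition.

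\begin{theo}
\label{ThExp}
The following are equivalent for an exponential model.
\begin{enumerate}
\item[(a)] The fiducial is coherent.
\item[(b)] The fiducial is quantile coherent.
\item[(c)] There are $\gamma_0\in[-\infty,\infty]$ and compact intervals $I_k\subset\Omega_\Theta$ such that $\gamma\to\gamma_0$ uniformly on $I_k$ and $\int_{I_k}\E^\theta|T-\mu(\theta)|\,d\theta\to\infty$.
\end{enumerate}
\end{theo}

The integral in (c) is the length of the curve $\theta\mapsto f(\cdot\st\theta)$ in $L^1$. Passing to the sum of $n$ observations divides $\gamma$ by $\sqrt n$ and multiplies the length by a factor between $1$ and $n$. Coherence is therefore independent of the sample size, as long as the sum has a continuous density.

For the last result let $d\lambda=\sigma\,d\theta$ be Jeffreys' length, and let a dot denote $d/d\lambda$. The least mean variation of the skewness is
\begin{equation}
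v=\lim_{L\to\infty}\ \inf_a\ \frac1L\int_a^{a+L}|\dot\gamma|\,d\lambda ,
\end{equation}
where the limit exists by superadditivity. Let $\varphi$ be the standard normal density and $z\approx0.6745$ its upper quartile.

\begin{theo}
\label{ThPrice}
Consider an exponential model with log-concave $g$. The sure loss $\delta_n$ of the fiducial from the sum of $n$ independent observations satisfies
\begin{equation}
\lim_{n\to\infty}n\,\delta_n=\frac{z\varphi(z)}6\,v .
\end{equation}
The limit is the same if bets are placed only on the three fiducial quartiles.
\end{theo}

The quantity $\dot\gamma$ is known from the order $1/n$ coverage error of Jeffreys' prior \citep{WP63}. Theorem~\ref{ThPrice} identifies the discrepancy that remains for the best of all priors, including those that depend on $n$.

Examples are given next. The proofs follow in Sections~\ref{sDual}--\ref{sExp}.

\section{Examples}

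Both ends of the parameter space are at infinite distance, in $s$ and, by (\ref{eqExpProfile}) below, also in the length of Theorem~\ref{ThExp}. Theorems~\ref{ThMonotone} and~\ref{ThExp} hence give a simple sufficient condition.

\begin{cor}
\label{CorEnd}
A monotone model has a coherent fiducial if the profile converges pointwise at one end of $\Omega_\Theta$. An exponential model has a coherent fiducial if the skewness has a finite or infinite limit at one end of $\Omega_\Theta$.
\end{cor}

A sure loss in a monotone model thus requires persistent oscillation at both ends.

\subsection{The correlation coefficient}

Let $t=r/\sqrt{1-r^2}$ and $\theta=\rho/\sqrt{1-\rho^2}$, where $r$ is the empirical correlation of $n\ge3$ bivariate normal observations. The likelihood ratio is monotone \citep[Chapter~6]{LR05}, and $T=(\theta E_1+E_3)/E_2$ in law, with independent $E_1\sim\chi_{n-1}$, $E_2\sim\chi_{n-2}$ and standard normal $E_3$ \citep[Example~5.1]{Dawid20}. Hence $q(\theta\st t)=\E[E_1\varphi(tE_2-\theta E_1)]$.

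Let $p$ be the density and $\xi_u$ the $u$-quantile of $E_1/E_2$. As $\theta\to\infty$ one has $\tau(u,\theta)/\theta\to\xi_u$, and integration over $E_1$ gives $\theta\,q(\theta\st\tau(u,\theta))\to\xi_up(\xi_u)$. The profile converges. This recovers the coherence of Fisher's first example without the surrounding group model.

\subsection{The gamma shape}

For a gamma sample with shape $\theta$ and unit scale, the statistic $T=\sum\log X_i$ gives an exponential model with $\kappa=n\log\Gamma$. The skewness tends to $-2/\sqrt n$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. It is not constant, so Lindley's theorem excludes a $\sigma$-finite prior, as \citet{TL15} conjectured. For finitely additive priors Corollary~\ref{CorEnd} gives the opposite answer. This fiducial is a posterior at every sample size.

\subsection{An exponential family with a sure loss}

Consider
\begin{equation}
f(t\st\theta)\propto t\,(3+\cos\log t)\,e^{\theta t},\qquad t>0,\quad\theta<0 .
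\end{equation}
The density is within a factor $2$ of a gamma density, so the fiducial has total mass one and this is an exponential model. The function $w(y)=\log(3+\cos y)$ has $|w'|\le1/2$ and $w''\le1/2$. Hence $t^2(\log g)''=-1+w''-w'\le0$, and $g$ is log-concave.

Multiplication of $\theta$ by $e^{2\pi}$ only rescales $T$. The skewness and both length elements are therefore periodic in $\log|\theta|$. The skewness is not constant since the family is not gamma. Condition (c) fails, and $v>0$.

It follows that at every sample size finitely many of the fiducial limits can be combined into a bet with uniformly positive expected gain, and that $\delta_n$ has exact order $1/n$. This happens although the statistic is complete and sufficient and each limit is a uniformly most accurate confidence bound.

\subsection{Three perturbed logistic models}

For smooth $\omega$ with $|\omega|\le1$ the function $h_s(u)=u(1-u)\{4+\omega(s)(1-2u)\}$ belongs to $\cH$, and (\ref{eqFlow}) defines a monotone model with this profile. The case $\omega=0$ is a logistic location model. Theorem~\ref{ThMonotone} gives the following.
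\begin{itemize}
\item For $\omega(s)=\sin\log(1+s^2)$ the fiducial is coherent, although the profile has no limit.
\item For $\omega(s)=\sin(s^2)$ it is quantile coherent but not coherent.
\item For $\omega(s)=\sin s$ it is not quantile coherent.
\end{itemize}

\section{Almost invariant priors}
\label{sDual}

The first lemma is a form of the usual duality between bets and priors; compare \citet{HS89}. Here $\pi$ and $m$ range over probability densities on $\Omega_\Theta$ and $\Omega_T$.

\begin{lemma}
\label{LemDual}
In a Fisher model
\begin{equation}
\label{eqDual}
\delta=\inf_{\pi,m}\tfrac12\|\pi f-mq\|_1
=\inf_{\pi,m}\tfrac12\int_0^1\!\!\int\bigl|\pi(\theta)-m(\tau(u,\theta))\,\partial_\theta\tau(u,\theta)\bigr|\,d\theta\,du .
\end{equation}
The fiducial is quantile coherent if and only if, for every finite set of levels,
\begin{equation}
\label{eqQdual}
\inf_\pi\sum_j\int\Bigl|\int\bigl(1\{F\le\alpha_j\}-\alpha_j\bigr)f\pi\,d\theta\Bigr|\,dt=0 .
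\end{equation}
\end{lemma}

\begin{proof}
The two integrals in (\ref{eqDual}) agree by the substitution $t=\tau(u,\theta)$. Let $d$ be the infimum. Averaging over $\pi$ and $m$ gives $\delta\le d$. The functions $\pi f-mq$ form a convex subset of $L^1$ and have integral zero. The Hahn--Banach theorem hence gives $0\le\psi\le1$ with $\iint\psi\,(\pi f-mq)\ge d$ for all $\pi,m$. There is then a number $c$ such that $\E^\theta\psi\ge c+d$ for almost all $\theta$ and $\bar\psi(t)\le c$ for almost all $t$. Redefine $\psi$ as $1$ for the exceptional $\theta$, and then as $0$ for the exceptional $t$. Both inequalities now hold everywhere, so $\delta\ge d$.

Averaging (\ref{eqQbet}) over $\pi$ contradicts (\ref{eqQdual}). If the infimum in (\ref{eqQdual}) is $d>0$, then separation in $L^1(\Omega_T)^J$ gives stakes with expected gain at least $d$ for almost all $\theta$. The gain is continuous in $\theta$ by Scheff\'e's lemma, so (\ref{eqQbet}) holds.
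\end{proof}

The last integral in (\ref{eqDual}) is the mean $L^1$ distance between the law of $\tau(u,\Theta)$ and $m$. Coherence is thus the approximate form, for proper priors, of the invariance condition of \citet[Theorem~1]{TL15}. It will be used below that $\frac12\|\pi f-mq\|_1=\iint(\pi f-mq)_+$.

\begin{proof}[Proof of Theorem~\ref{ThGeneral}]
Consider an $\eps$-location model, and shift $x$ so that $c(\eps)=0$. Let $\pi$ be uniform on $I=[-1/\eps,1/\eps]$. Choose $m\ge\eps/2$ on the part of $I$ that lies in the sample space. Put $V(u)=\int_I|\partial_yr|\,dy$. For $\eps\le u\le1-\eps$, the set of $y\in I$ with $\tau(u,y)\notin I$ has length at most $1+2V(u)$. For the other $y\in I$ the positive part of $\pi-m(\tau)\partial_y\tau$ is at most $\eps|\partial_yr|/2$. Consequently
\[
\delta\le2\eps+\frac\eps2\int_0^1(1+3V(u))\,du\le4\eps .
\]

Assume conversely that $\delta<\eps^2/40$, and put $\eta=\eps^2/20$. Choose positive continuous densities with $\|\pi f-mq\|_1\le\eta$, and use their distribution functions as new variables in $(0,1)$. The displacement $d(u,y)=\tau(u,y)-y$ is strictly increasing in $u$ and vanishes as $y\to0$. The function $e(y)=\int_0^1|\partial_yd|\,du$, extended by zero outside $(0,1)$, has integral at most $\eta$.

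By the Hardy--Littlewood inequality, the maximal function of $e$ exceeds $10\eta$ only on a set of measure at most $3/10$. There is hence $y_0\in(1/3,2/3)$ with
\begin{equation}
\label{eqMax}
\int_{y_0-\rho}^{y_0+\rho}e(y)\,dy\le20\eta\rho\qquad\text{for all }\rho>0 .
\end{equation}
Let $\ell=d(1-\eps,y_0)-d(\eps,y_0)>0$. Monotonicity in $u$ gives $\eps\ell\le\int_0^1|d(u,y_0)|\,du\le\eta$, so $\ell/\eps\le1/20$. Subtract $y_0$ from both variables and divide by $\ell$. The new parameter range contains $[-1/\eps,1/\eps]$, and $c(u)=d(u,y_0)/\ell$ has the required spread. By (\ref{eqMax}) with $\rho=\ell/\eps$, the integrated variation of the remainder is at most $20\eta/\eps=\eps$.
\end{proof}

\section{A compactness lemma}
\label{sLimit}

Theorem~\ref{ThMonotone} is proved by passing to limits of translates, where an almost invariant prior becomes invariant. The use of such limits is borrowed from the theory of group actions on the line \citep{Deroin13}; see also the theorem of \citet{Morris06} on amenable groups. No group is available here, and compactness comes from the concavity of the profile.

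Given a sequence $a_k$, write $F_k(x\st s)=F(a_k+x\st a_k+s)$, and let $f_k,q_k,\tau_k,h^k_s$ be the corresponding functions.

\begin{lemma}
\label{LemLimit}
In a monotone model every sequence $a_k$ has a subsequence along which the following hold.
\begin{enumerate}
\item[(a)] There is a measurable family $h_s^*\in\cH$ with $\int_0^Lh^k_s(u)\,ds\to\int_0^Lh_s^*(u)\,ds$ for all $L$ and $u$.
\item[(b)] $\tau_k\to\tau_*$ and $F_k\to F_*$ locally uniformly. Each $\tau_*(u,\cdot)$ is an increasing homeomorphism of $\R$. The map $(x,s)\mapsto(F_*(x\st s),s)$ is a locally bi-Lipschitz homeomorphism of $D=\{0<F_*<1\}$ onto $(0,1)\times\R$. On $D$,
\begin{equation}
\label{eqLimitFlow}
F_*(x\st s)=\tfrac12-\int_x^sh_r^*(F_*(x\st r))\,dr .
\end{equation}
\item[(c)] $F_*(\cdot\st s)$ has a density $f_*(\cdot\st s)$. For almost every $x$, $f_k(x\st s)\to f_*(x\st s)$ locally uniformly in $\{s:(x,s)\in D\}$. If $s_k\to s$, then $f_k(\cdot\st s_k)\to f_*(\cdot\st s)$ in $L^1$.
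\end{enumerate}
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem gives a locally uniform limit of $(L,u)\mapsto\int_0^Lh_s^k(u)\,ds$. Its difference quotients in $L$ lie in $\cH$. For almost every $L$ they converge at all rational $u$, and then at all $u$ to a member of $\cH$. This proves (a). Equicontinuity of $\cH$ and approximation by step functions give also
\begin{equation}
\label{eqPath}
\int_a^bh_r^k(u_k(r))\,dr\to\int_a^bh^*_r(u(r))\,dr
\end{equation}
whenever $u_k\to u$ uniformly and $u:[a,b]\to(0,1)$ is continuous.

Let $K\subset(0,1)$ be compact. By (\ref{eqFlow}) and (\ref{eqBounds}), the quantities $|x-s|$, $|\log f_k|$ and $|\log q_k|$ are bounded on $\{F_k\in K\}$ by a constant that depends only on $K$. Hence $\partial_u\tau_k=1/f_k$ and $\partial_s\tau_k=q_k/f_k$ lie between positive constants on $K\times\R$. Since $\tau_k(1/2,s)=s$, a subsequence converges to a function $\tau_*$ whose difference quotients obey the same bounds. Let $F_*(\cdot\st s)$ be the continuous distribution function with quantile function $\tau_*(\cdot,s)$. Then (b) follows, with (\ref{eqLimitFlow}) a consequence of (\ref{eqPath}).

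Concavity gives, for small $\eps>0$,
\[
\frac{h^k_r(u+\eps)-h^k_r(u)}\eps\le(h_r^k)'(u)\le\frac{h^k_r(u)-h^k_r(u-\eps)}\eps .
\]
Put $u=F_k(x\st r)$, integrate in $r$, apply (\ref{eqPath}), and let $\eps\to0$. This shows that the exponent in (\ref{eqFlow}) converges, provided $h_r^*$ is differentiable at $F_*(x\st r)$ for almost every $r$. For each $r$ differentiability fails at only countably many $x$ with $(x,r)\in D$. By Fubini's theorem the proviso holds for almost every $x$.

The convergence is locally uniform in $s$, because the exponents are locally equi-Lipschitz in $s$. Let $f_*$ be the limit, with $f_*=0$ outside $D$. Bounded convergence on compact subsets of $D$ shows that it is a density of $F_*$. Scheff\'e's lemma completes (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMonotone}]
If $h_s^*=h$ for almost all $s$, then (\ref{eqLimitFlow}) gives $F_*=S(x-s)$ and $f_*=S'(x-s)$. Here $S$ is the distribution function with $S(0)=1/2$ and $S'=h(S)$ on $\{0<S<1\}$. If conversely $F_*=S(x-s)$, then (\ref{eqLimitFlow}) gives $h_s^*(u)=S'(S^{-1}(u))$ almost everywhere. Applied to subsequences, this proves that the two conditions in (ii) are equivalent.

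\emph{Sufficiency.} Assume (\ref{eqWeak}), and pass to a subsequence as in Lemma~\ref{LemLimit}. Let $\pi$ be the uniform density on $[-L,L]$. Then $\pi(s)f_k(x\st s)\to\pi(s)S'(x-s)$ in $L^1(\R^2)$. The $L^1$ distance from this limit to $\pi(x)S'(x-s)$ is
\[
\eps_L=\int\min(2,|y|/L)\,S'(y)\,dy ,
\]
which tends to zero as $L\to\infty$. Furthermore $1\{F_k\le\alpha\}\to1\{S(x-s)\le\alpha\}$ almost everywhere, and $\int(1\{S(x-s)\le\alpha\}-\alpha)S'(x-s)\,ds=0$. Each term in (\ref{eqQdual}) has therefore upper limit at most $\eps_L$. This proves quantile coherence.

If (\ref{eqStrong}) holds, then in addition $q_k=h_s^k(F_k)\to S'(x-s)$ locally in measure on $D$. Scheff\'e's lemma gives $\pi(x)q_k(s\st x)\to\pi(x)S'(x-s)$ in $L^1$. Hence $2\delta\le\eps_L$ for all $L$, and $\delta=0$.

\emph{Necessity, first step: an invariant measure in the limit.} Assume quantile coherence. For a prior density $\pi_k$ and a compact interval $B\subset(0,1)$ with dyadic endpoints put
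\[
m_{k,B}(x)=|B|^{-1}\int1\{F(x\st s)\in B\}f(x\st s)\pi_k(s)\,ds .
\]
Apply (\ref{eqQdual}) to the levels $j2^{-k}$. This gives $\pi_k$, its marginal $m_k$, and a function $e_k\ge0$ such that, for each $B$ and all large $k$,
\begin{equation}
\label{eqErr}
\int e_k\le1/k,\qquad|m_{k,B}-m_k|\le e_k/|B| .
\end{equation}
If the fiducial is coherent, choose instead $\pi_k$ and $m_k$ from (\ref{eqDual}), with $e_k(x)=\int|\pi_kf-m_kq|\,ds$. Then (\ref{eqErr}) holds again.

There is a real number $a=a_k$ such that
\[
\int e^{-|x-a|}\bigl(m_k(x)+ke_k(x)\bigr)\,dx<3\int_{a-1}^{a+1}m_k(x)\,dx ,
\]
since integration over $a$ gives at most $4$ on the left and $6$ on the right. Translate all functions by $a_k$, and multiply $\pi_k,m_k,m_{k,B},e_k$ by the constant that gives $\int_{-1}^1m_k=1$. Then $m_k$ is bounded and $e_k\to0$ in $L^1$ on every compact interval.

Let $B_0=[1/4,3/4]$. By (\ref{eqBounds}), $|x-s|\le1$ when $F_k\in B_0$. Hence
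\[
\int_{-L}^L\pi_k\le\int_{-L-1}^{L+1}m_{k,B_0},\qquad m_{k,B_0}(x)\le C\int_{x-1}^{x+1}\pi_k .
\]
The measures $\pi_k(s)\,ds$ are thus locally bounded, and so are the functions $m_{k,B_0}$. Pass to a subsequence such that Lemma~\ref{LemLimit} applies and $\pi_k,m_k$ converge vaguely to measures $\pi_*,m_*$. The measure $m_*$ is nonzero and has a locally bounded density. For continuous $\psi$ of compact support,
\[
\int\psi\,m_{k,B}\,dx=|B|^{-1}\int_B\int\psi(\tau_k(u,s))\,\pi_k(s)\,ds\,du .
\]
Let $k\to\infty$, and then shrink $B$ to a point. It follows that $\tau_*(u,\cdot)$ maps $\pi_*$ to $m_*$ for every $u$. The choice $u=1/2$ gives $\pi_*=m_*$.

\emph{Second step: Lindley's argument in the limit.} Let $H$ be a distribution function of $\pi_*$. It is locally Lipschitz and not constant. By invariance, $H(\tau_*(u,s))-H(s)$ is a function $c(u)$ of $u$ alone, and $c$ is locally Lipschitz. Thus $H(x)-H(s)=c(F_*(x\st s))$ on $D$. Differentiate in $s$. Since the map in Lemma~\ref{LemLimit}(b) preserves null sets,
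\[
H'(s)=c'(u)\,h_s^*(u)\qquad\text{for almost all }(u,s).
\]
Now $H'>0$ on a set of positive measure, so $c'>0$ almost everywhere. Almost all the functions $h_s^*$ are therefore proportional. They equal $1$ at $u=1/2$, so they equal one function $h$. This proves (\ref{eqWeak}). It also shows that $\pi_*$ has a constant density $\beta>0$.

\emph{Third step: strong convergence.} Assume now coherence. Lemma~\ref{LemLimit}(c) and the vague convergence of $\pi_k$ give $m_{k,B_0}(x)\to\beta$ for almost every $x$. By (\ref{eqErr}), $m_k\to\beta$ locally in measure. By the choice of $e_k$,
\[
\pi_k(s)f_k(x\st s)-m_k(x)h_s^k(F_k(x\st s))\to0
\]
locally in measure on $D$. Divide by $f_k$, which converges to $h(S(x-s))>0$, and put $u=S(x-s)$. This gives $\pi_k(s)-\beta h_s^k(u)/h(u)\to0$ locally in measure in $(u,s)$. The functions
\[
(u,u')\mapsto\int_{-L}^L\Bigl|\frac{h^k_s(u)}{h(u)}-\frac{h^k_s(u')}{h(u')}\Bigr|\,ds
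\]
therefore tend to zero locally in $L^1$. They are locally equicontinuous, so they tend to zero pointwise. The choice $u'=1/2$ is (\ref{eqStrong}).
\end{proof}

\section{Exponential families}
\label{sExp}

In an exponential model
\begin{equation}
\label{eqExpProfile}
q(\theta\st\tau(u,\theta))=\int_u^1\bigl(\tau(u',\theta)-\mu\bigr)\,du',\qquad
\frac{ds}{d\theta}=\tfrac12\E^\theta|T-\tau(\tfrac12,\theta)| .
\end{equation}
The profile is hence determined by the standardized law of $T$. The derivative $ds/d\theta$ lies between $\frac14\E^\theta|T-\mu|$ and $\frac12\E^\theta|T-\mu|\le\sigma/2$. Length in condition (c) can therefore be measured by $s$, and $\lambda$ ranges over $\R$.

\subsection{The skewness criterion}

The nondegenerate limit laws of an exponential family at an end of its parameter space are normal and gamma \citep{BKR99}. The proof below must also deal with limits along subsequences and with degenerate limits. The latter correspond to $\gamma_0=\pm\infty$.

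\begin{proof}[Proof of Theorem~\ref{ThExp}]
It is clear that (a) implies (b).

\emph{(b) implies (c).} Theorem~\ref{ThMonotone} and Lemma~\ref{LemLimit} give translates with $f_k(\cdot\st s_k)\to p(\cdot-s)$ in $L^1$ whenever $s_k\to s$. The density $p=S'$ is positive exactly on an interval $(l,r)$. Let $X\sim p$. It will be shown that the skewness at $s_k$ tends to a limit that does not depend on $s$. This gives uniform convergence on compact intervals, and (c) follows by a diagonal argument. Note that the log likelihood ratio of a larger against a smaller parameter is an increasing affine function of $T$, and has the same skewness as $T$. All expectations below are taken at $s_k$.

Suppose first that $(l,r)=\R$. Put $f_k^\pm=f_k(\cdot\st s_k\pm1)$ and $Y_k=\log(f_k^+/f_k^-)$. Then $Y_k$ converges in law to $Y=\log\{p(X-1)/p(X+1)\}$. This variable is not constant, since a probability density is not proportional to a nontrivial translate of itself. The exponential form gives
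\[
f_k(\cdot\st s_k)=Z_k^{-1}(f_k^-)^{1-\beta_k}(f_k^+)^{\beta_k},\qquad0<\beta_k<1,
\]
where $1\ge Z_k\ge\int\min(f_k^-,f_k^+)$ is bounded away from zero. The $\beta_k$ stay away from $0$ and $1$, since otherwise $p$ would again be proportional to a translate. Now $\E e^{-\beta_kY_k}=\E e^{(1-\beta_k)Y_k}=1/Z_k$. All moments of $Y_k$ therefore converge, and the skewness tends to that of $Y$.

Suppose next that $r<\infty$. For small $d>0$ put $Y_k=\log\{f_k(\cdot\st s_k)/f_k(\cdot\st s_k-d)\}$. Then $\E e^{-Y_k}=1$, and $Y_k$ converges in law to a variable that equals $+\infty$ with probability $\eta=1-S(r-d)>0$ and is finite otherwise. Hence $\E Y_k^2\to\infty$. Let $W_k=Y_k/(\E Y_k^2)^{1/2}$. Its negative part tends to zero in $L^3$, and $\limsup\pr(W_k>\eps)\le\eta$ for all $\eps>0$. Two applications of the Cauchy--Schwarz inequality give
\[
\limsup\E W_k^+\le\sqrt\eta,\qquad
\liminf\E W_k^3\ge\liminf\frac{\{\E(W_k^+)^2\}^2}{\E W_k^+}\ge\eta^{-1/2}.
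\]
The third central moment is at least $\E W_k^3-5$, and the variance is at most $1$. Since $\eta\to0$ as $d\to0$, the skewness tends to $+\infty$. By reflection it tends to $-\infty$ if $l>-\infty$.

\emph{(c) implies (a).} Let $a_k$ be the midpoint of $I_k$ in the standard parameter. It suffices to verify (\ref{eqStrong}) along a subsequence.

Let $\gamma_0$ be finite, and fix $s$. For each $k$, affine changes of $T$ and $\theta$ allow the assumption that $a_k+s$ corresponds to $\theta=0$, with $\kappa(0)=\mu(0)=0$ and $\sigma(0)=1$. Put $\eps=1/(1+|\gamma_0|)$. For large $k$, equation (\ref{eqSigma}) gives $\sigma\le2$, and hence $ds\le d\theta$, on $I_k\cap[-\eps,\eps]$. Both ends of $I_k$ are at unbounded standard distance, so $I_k$ eventually contains $[-\eps,\eps]$. On this interval $\kappa''\to(1-\gamma_0\theta/2)^{-2}$ uniformly. The standardized law of $T$ at $a_k+s$ thus converges to the standardized normal, gamma or reflected gamma law with skewness $\gamma_0$. The second moments are bounded, so (\ref{eqExpProfile}) shows that $h_{a_k+s}$ tends to a limit that does not depend on $s$. Bounded convergence gives (\ref{eqStrong}).

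Let $\gamma_0=+\infty$; the remaining case follows by reflection. Take a subsequence as in Lemma~\ref{LemLimit}. Fix $s_1<s_2$, and let $\theta_1<\theta_2$ correspond to $a_k+s_1$ and $a_k+s_2$. Under $s_1$ the variable $Y_k=\log\{f_k(\cdot\st s_2)/f_k(\cdot\st s_1)\}$ has standard deviation
\[
(\theta_2-\theta_1)\,\sigma(\theta_1)\le2\big/\inf\nolimits_{I_k}\gamma\to0
\]
by (\ref{eqSigma}). Put $c_k=\exp(\E^{s_1}Y_k)\le1$. Then $e^{Y_k}/c_k\to1$ in probability. This function is increasing in the statistic, so it tends to $1$ at each $x$ with $(x,s_1)\in D$, and it stays bounded to the left of such a point. Consequently
\[
F_k(x\st s_2)=c_k\{F_*(x\st s_1)+o(1)\}.
\]
The ratio $F_*(x\st s_2)/F_*(x\st s_1)$ is thus independent of $x$. By (\ref{eqLimitFlow}), $h_s^*(u)/u$ is independent of $u$ for almost every $s$. This means that $h_s^*(u)=2u$. For fixed $u$ the difference $h_s^k(u)-2u$ has a fixed sign by (\ref{eqBounds}). Hence (\ref{eqWeak}) implies (\ref{eqStrong}).
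\end{proof}

\subsection{The size of the loss}

\begin{proof}[Proof of Theorem~\ref{ThPrice}]
All error terms below are uniform in $\lambda$.

\emph{Expansions.} Standardized log-concave densities have a common bound $Ce^{-c|w|}$ and form a relatively compact subset of $L^1$. The standardized cumulants $\rho_j$ are hence bounded. They satisfy $\dot\rho_j=\rho_{j+1}-j\gamma\rho_j/2$. In particular $\dot\gamma=\rho_4-\frac32\gamma^2$, and all derivatives of $\gamma$ are bounded.

Let $\overline T$ be the sample mean, and let $p_n$ be the density of $W=\sqrt n(\overline T-\mu)/\sigma$. The Edgeworth expansion for bounded densities \citep[Theorem~19.2]{BR76} is
\[
p_n=\varphi\Bigl\{1+\frac{\gamma\He_3}{6\sqrt n}+\frac{\rho_4\He_4}{24n}+\frac{\gamma^2\He_6}{72n}\Bigr\}+O\bigl(n^{-3/2}(1+|w|)^{-8}\bigr),
\]
where $\He_j$ are the Hermite polynomials. Its proof by Fourier inversion uses bounds on the moments, on the $L^2$ norm of the characteristic function, and on its modulus away from the origin. These bounds are uniform by the facts just stated.

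Put $Q_n(w)=\int_w^\infty yp_n(y)\,dy$. The identity $\int_w^\infty y\He_j\varphi\,dy=(\He_j+j\He_{j-2})\varphi$ gives, both uniformly in $w$ and in $L^1(dw)$,
\begin{equation}
\label{eqStein}
Q_n(w)=p_n(w)\Bigl\{1+\frac{\gamma w}{2\sqrt n}+\frac{\dot\gamma\,(w^2-1)}{6n}\Bigr\}+O(n^{-3/2}).
\end{equation}
For negative $w$ the remainder is estimated with the help of $\E W=0$.

In this proof let $x$ be the maximum likelihood estimate of $\lambda$, so that $\mu(x)=\overline T$. Put $\xi=W/\sqrt n$ and $R=\sigma(x)/\sigma(\lambda)$. Then $dx/d\xi=1/R$ and $dR/d\xi=\gamma(x)/2$. There is hence $c_0>0$ such that for $|\xi|\le c_0$ one has $|x-\lambda|\le1$, $R\ge1/2$, and
\begin{equation}
\label{eqTaylor}
x=\lambda+\xi-\tfrac14\gamma\xi^2+O(|\xi|^3),\qquad
R=1+\tfrac12\gamma\xi+\tfrac14\dot\gamma\xi^2+O(|\xi|^3).
\end{equation}

\emph{Upper bound.} For fixed $\lambda$ one has $f\,dx=p_n\,dw$ and $q\,dx=(Q_n/R)\,dw$. Equations (\ref{eqStein}) and (\ref{eqTaylor}) give, in $L^1(|w|\le c_0\sqrt n)$,
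\[
Q_n/R=p_n\Bigl\{1-\frac{\dot\gamma\,(w^2+2)}{12n}\Bigr\}+O(n^{-3/2}).
\]
Let $\pi$ be uniform on an interval $I$ of length $L=n^2$. Let $m(x)$ be proportional to $1+\dot\gamma(x)(z^2+2)/(12n)$ on $I$. The normalizing constant is $L+O(1/n)$, since $\gamma$ is bounded. The region where $|\xi|>c_0$, or where $\lambda$ is within $1$ of an end of $I$, has mass $O(n^{-2})$ under $\pi f$. Lemma~\ref{LemDual} now gives, with $Z$ standard normal,
\[
\delta_n\le\iint(\pi f-mq)_+\le\frac1{12nL}\int_I\E\bigl[\dot\gamma\,(Z^2-z^2)\bigr]_+\,d\lambda+O(n^{-3/2}).
\]
Use $y_+=(|y|+y)/2$, $\int_I\dot\gamma\,d\lambda=O(1)$ and $\E|Z^2-z^2|=4z\varphi(z)$. The infimum over $I$ then gives $\limsup n\delta_n\le z\varphi(z)v/6$.

\emph{Lower bound.} Let $U=F(x\st\lambda)$ and
\[
\chi_1=1\{U>\tfrac12\}-\tfrac12,\qquad\chi_2=1\{U\notin(\tfrac14,\tfrac34]\}-\tfrac12 .
\]
Both have mean zero under the model and under the fiducial. If $z_\alpha$ is the normal $\alpha$-quantile, then the $\alpha$-quantile of $W$ is $w_\alpha=z_\alpha+\gamma(z_\alpha^2-1)/(6\sqrt n)+O(1/n)$. Hence $Q_n(w_\alpha)=\varphi(z_\alpha)\{1+\gamma z_\alpha/(6\sqrt n)\}+O(1/n)$. With $A=2z\varphi(z)$ it follows that
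\[
\E W\chi_1=\varphi(0)+O(n^{-1}),\quad
\E W\chi_2=\frac{A\gamma}{6\sqrt n}+O(n^{-1}),\quad
\E W^2\chi_2=A+O(n^{-1/2}).
\]
Let $a$ and $b$ be bounded functions with three bounded derivatives. The bet $\psi=b(x)\chi_2+n^{-1/2}a(x)\chi_1$ has price zero, and (\ref{eqTaylor}) gives
\begin{equation}
\label{eqGain}
n\E^\lambda\psi=\varphi(0)\,\dot a+N+O(n^{-1/2}),\qquad
N=A\bigl(\tfrac12\ddot b-\tfrac1{12}\gamma\dot b\bigr).
\end{equation}

Fix $\eps>0$ and take $b=\dot\gamma/\sqrt{\dot\gamma^2+\eps^2}$. Then $|b|\le1$ and $b\dot\gamma\ge|\dot\gamma|-\eps$. The function $N$ differs from $Ab\dot\gamma/12$ by the derivative of a bounded function. For some fixed large $L$, its average over every interval of length $L$ is therefore at least $A(v-2\eps)/12$. Take
\[
a(\lambda)=\frac1{\varphi(0)}\int_0^L(1-r/L)\,N(\lambda+r)\,dr .
\]
Then $\varphi(0)\dot a+N$ is the average of $N$ over $[\lambda,\lambda+L]$. The values of $\psi$ lie in an interval of length $1+O(n^{-1/2})$. After $\psi$ is rescaled to $[0,1]$, equation (\ref{eqGain}) gives $\liminf n\delta_n\ge z\varphi(z)(v-2\eps)/6$. Only the three quartiles were used, and $\eps$ is arbitrary.
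\end{proof}

\section{Closing remarks}

Lindley's theorem is often read as saying that the fiducial argument is inconsistent outside location models. For the criterion of sure loss this reading is too strong. One convergent end is enough for a monotone model to have a coherent fiducial. On the other hand, sufficiency, monotone likelihood ratio and a large sample do not together guarantee coherence.

\citet{TL15} express Lindley's theorem by saying that a smooth loop on the line carries an invariant measure only if it is a group in suitable coordinates. The vanishing of (\ref{eqDual}) is an amenability condition for the same loop. Theorem~\ref{ThGeneral} says that it holds exactly when the loop is nearly additive on long intervals.

Coherence is a weak requirement, as it can be secured by the behaviour of the model far from any parameter value of practical interest. The results do not exclude bets whose expected gain is positive everywhere but has infimum zero. They are also limited to a real statistic and a real parameter. In higher dimensions even an exact group model can be incoherent, so a different characterization will be needed there.

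\end{document}
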